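# The Price of Extrapolation in Linear Approximate Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a generative model when only $Q^\star$ is close to linear and every feature vector is a combination of the features at $K$ anchor points. If the combination weights have $\ell_1$-norm at most $C$, Zanette, Lazaric, Kochenderfer and Brunskill showed that $\tilde O(KH^5C^{2H}/\epsilon^2)$ samples suffice at horizon $H$. We show that the sample complexity also depends on the total negative weight $\nu$. For bounded $C$, we determine it up to logarithmic factors as a function of $C$, $\nu$, $H$, $\epsilon$ and the number $N\le KH$ of distinct anchors. For fixed $C>1$ it is $\tilde\Theta(K(C^H+\nu C^{2H})/\epsilon^2)$, so nonnegative weights replace the exponential factor by its square root. For $C\le 1+1/H$ it is $\tilde\Theta(NH^3(1+\nu H)/\epsilon^2)$. We also determine, up to a constant, how much the approximation error must be amplified. The lower bounds hold for adaptive algorithms that may query any state-action pair.

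## 1 Introduction

Value iteration with linear features can diverge even when the features represent the optimal action-value function exactly [TV96]. No algorithm escapes this difficulty in general, since the number of simulator calls may have to be exponential in the horizon [WAS21]. It is therefore natural to ask which properties of the features determine the cost of planning.

Zanette et al. [Zan+19] proposed one such property. Their algorithm, LAVIER, estimates $Q^\star$ at $K$ anchor points per timestep. It extends the estimates to other points by linear combinations whose weights have $\ell_1$-norm at most $C$. Their main theorem states that $KH^5C^{2H}\ln(2KH/\delta)/\epsilon^2$ samples give, with probability $1-\delta$, a policy with loss at most $\epsilon+4H^2C^H\epsilon^{app}$. Here $\epsilon^{app}$ is the error of the best linear fit to $Q^\star$. Sharper rates with anchor points are known when the transition model is itself linear [YW19; CY20; WYF21], which is a much stronger assumption.

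In this paper we keep the assumptions of [Zan+19], improve both the sample bound and the approximation term, and prove matching lower bounds. Let $\nu\le C$ bound the total negative weight in any combination, and let $N\le KH$ be the number of distinct anchors over all timesteps. Define

$$S_m=\sum_{j=0}^{m-1}C^j,\qquad S=S_H,\qquad G=\sum_{m=1}^H S_m. \tag{1}$$

For bounded $C$, the minimax sample complexity and the best approximation term are

$$\tilde\Theta\Big(\frac{NG^2}{\epsilon^2}\Big(\nu+\frac1S\Big)\Big)\qquad\text{and}\qquad\Theta(G\epsilon^{app}).$$

Sect. 4 gives the ranges of parameters in which the lower bounds apply. The table shows the two main regimes. It omits $1/\epsilon^2$ and factors polylogarithmic in the bound, which in the second row include powers of $H$.

| Regime | [Zan+19] | Upper bound, $K$ anchors per timestep | Upper and lower bound, $K$ anchors in total |
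|---|---|---|---|
| $C\le 1+1/H$ | $KH^5$ | $KH^4(1+\nu H)$ | $KH^3(1+\nu H)$ |
| fixed $C>1$ | $KC^{2H}$ | $K(C^H+\nu C^{2H})$ | $K(C^H+\nu C^{2H})$ |

The signs of the weights matter because values are bounded. With nonnegative weights, an anchor whose error is amplified by $C^H$ has its value amplified by the same factor. That value must then be of order $C^{-H}$, and so must its variance. Negative weights can cancel the growth of the value while still amplifying the noise. The upper bound makes the first argument precise through a quadratic potential. The lower bound realizes the second effect in an MDP where querying other states does not help.

## 2 Preliminaries

We consider an MDP with transition model $p(s,a)$, random rewards $R(s,a)$, horizon $H\ge2$ and initial state $s_0$. At timestep $t$, state $s$ has a finite nonempty set $\mathcal A_{t,s}$ of admissible actions, and $\mathcal X_t$ denotes the set of admissible pairs $x=(s,a)$. As in [Zan+19], we assume $R(s,a)\in[0,1]$ and $V_t^\star(s)\in[0,1]$. The *loss* of a policy $\pi$ is $V_1^\star(s_0)-V_1^\pi(s_0)$. A query to the generative model at $(s,a)$ returns an independent sample of the reward and the next state. Throughout, $m=H-t+1$ is the number of steps remaining at timestep $t$.

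The learner knows feature maps $\phi_t:\mathcal X_t\to\mathbb R^d$ such that $\min_w\|w^\top\phi_t-Q_t^\star\|_\infty\le\epsilon^{app}$ for all $t$. It also knows anchor sets $\mathcal K_t\subseteq\mathcal X_t$ of size at most $K$, and we put $N=|\bigcup_t\mathcal K_t|$. For each $x\in\mathcal X_t$ we fix, before sampling, weights $\theta_{t,i}(x)$ such that

$$\phi_t(x)=\sum_{i\in\mathcal K_t}\theta_{t,i}(x)\phi_t(i),\qquad \sum_i|\theta_{t,i}(x)|\le C,\qquad \sum_i\max\{-\theta_{t,i}(x),0\}\le\nu. \tag{2}$$

We call $C\ge1$ the *amplification factor* and $\nu\in[0,C]$ the *negative mass*. The last condition is not an extra assumption, since $\nu=C$ is always valid. Zanette et al. use the weights of minimum $\ell_1$-norm, and our results apply to that choice or any other.

We write

$$\Lambda=2+H\ln C,\qquad L=\Lambda+\ln H,\qquad \iota=\ln(2KH/\delta).$$

Lem. 3 in App. A shows that $S\le G$ and $HS\le\Lambda G$.

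## 3 Linear Approximate Value Iteration with Signed Weights

We analyze LAVIER with one change: an anchor that appears at several timesteps keeps the same samples. The proofs also hold if fresh samples are drawn at each timestep.

**Algorithm 1** (LAVIER [Zan+19] with sample reuse).

1. At each of the $N$ anchors $i$, draw $n$ samples $(R_i^j,s_i^j)$. Set $\widehat V_{H+1}=0$.
2. For $t=H,\dots,1$, set
$$\widehat w_{t,i}=\frac1n\sum_{j=1}^n\big(R_i^j+\widehat V_{t+1}(s_i^j)\big),\qquad \widehat Q_t(x)=\sum_{i\in\mathcal K_t}\theta_{t,i}(x)\widehat w_{t,i},\qquad \widehat V_t(s)=\max_{a\in\mathcal A_{t,s}}\widehat Q_t(s,a).$$
3. Return the policy $\widehat\pi$ that is greedy with respect to $\widehat Q$.

### 3.1 Prediction Error

Let $\zeta=(1+C)\epsilon^{app}$. Interpolation reproduces linear functions exactly, so comparison with the best linear fit gives [Zan+19, Lem. 1]

$$\Big|\sum_i\theta_{t,i}(x)Q_t^\star(i)-Q_t^\star(x)\Big|\le\zeta. \tag{3}$$

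We bound the prediction error at each point by a function of the value at that point. For $0\le t\le H$, let

$$\psi_t(y)=4y-C^{t-H}y^2.$$

This function is concave, and its slope lies in $[0,4]$ on $[0,2]$. Its concavity will absorb the variance of the samples. Its curvature changes by a factor $C$ per timestep so that it is almost preserved by interpolation.

**Lemma 1** (Interpolation of the potential). *For every $t\in\{1,\dots,H\}$ and $x\in\mathcal X_t$,*

$$\sum_i|\theta_{t,i}(x)|\,\psi_t(Q_t^\star(i))\le\psi_{t-1}(Q_t^\star(x))+4\zeta+8\nu.$$

No factor $C$ multiplies the first term on the right. This leads to the following bound.

**Lemma 2** (Prediction error). *Fix $0<\alpha\le1/4$. With probability at least $1-\delta$, for all $t$ and $x\in\mathcal X_t$,*

$$|\widehat Q_t(x)-Q_t^\star(x)|\le\alpha\psi_{t-1}(Q_t^\star(x))+D_t,\qquad D_t=\big((1+4\alpha)\zeta+8\alpha\nu\big)S_m+\frac{4mC^m\iota}{\alpha n}. \tag{4}$$

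The parameter $\alpha$ is used only in the analysis. The factor $C^m$ multiplies $1/n$ in (4), whereas it multiplies $1/\sqrt n$ in the analysis of [Zan+19].

### 3.2 Sample Complexity

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Run Algorithm 1 with*

$$n\ge\frac{256\,CHS\,(H+2\nu G)\,\iota}{\epsilon^2} \tag{5}$$

*samples at each of the $N$ anchors. Then with probability at least $1-\delta$,*

$$V_1^\star(s_0)-V_1^{\widehat\pi}(s_0)\le\underbrace{\epsilon}_{\text{estimation}}+\underbrace{\tfrac52(1+C)\,G\,\epsilon^{app}}_{\text{approximation}}. \tag{6}$$

*In particular, $n\ge256\,C\Lambda^2G^2(\nu+1/S)\,\iota/\epsilon^2$ suffices.*

We always have $CHS(H+2\nu G)\le2H^4C^{2H}$ and $\frac52(1+C)G\le4H^2C^H$. So Thm. 1 implies the main theorem of [Zan+19], up to an absolute constant in the sample size. It is stronger in the following cases.

- **Fixed $C>1$.** Here $S$ and $G$ are $\Theta(C^H)$. Each anchor needs $O((H^2C^H+\nu HC^{2H})\iota/\epsilon^2)$ samples, and the approximation term improves by a factor of order $H^2$.
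- **$C\le1+1/H$.** Here $S=\Theta(H)$ and $G=\Theta(H^2)$. The total number of samples is $O(NH^3(1+\nu H)\iota/\epsilon^2)$.
- **Features with an intercept.** If constants lie in the span of each $\phi_t$, the weights sum to one, so we may take $\nu=(C-1)/2$. Since $(C-1)G=CS-H$, the right side of (5) equals $256C^2HS^2\iota/\epsilon^2$. For every $C$, the total is therefore $O(KH^4C^{2H}\iota/\epsilon^2)$, or $O(KH^3C^{2H}\iota/\epsilon^2)$ when the anchors do not change with time.

The theorem also bears on the choice of weights. For long horizons, nonnegative weights of norm $C'$ have a better sample bound than weights of norm $C>1$ and constant negative mass whenever $C'<C^2$. Minimizing the $\ell_1$-norm alone can thus be the wrong objective.

## 4 Anchor Points and Lower Bounds

Let $\mathfrak M(H,K,C,\nu,\eta)$ be the class of instances of Sect. 2 with $\epsilon^{app}\le\eta$ in which one set of $K$ anchors serves all timesteps, so that $N=K$. An algorithm is given the features, the anchors and the weights. It may query any state-action pairs adaptively, and it returns a possibly randomized Markov policy.

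In this section $H\ge2$, $C\ge1$ and $\nu\in[0,C]$ are arbitrary, while $c\ge1$ and $c'>0$ are absolute constants.

**Theorem 2.** *Let $K\ge cC^2L^3$ and $0<\epsilon\le1/(5000C\Lambda)$. Suppose that on every instance of $\mathfrak M(H,K,C,\nu,0)$ an algorithm makes at most $n_{tot}$ queries and has loss at most $\epsilon$ with probability at least $2/3$. Then*

$$n_{tot}\ge\frac{c'}{C^3L^2}\cdot\frac{KG^2}{\epsilon^2}\Big(\nu+\frac1S\Big).$$

Thms. 1 and 2 differ by a factor $O(C^4L^4\iota)$, which is polylogarithmic in the bound when $C$ is bounded. Both $C^H$ and $\nu C^{2H}$ are therefore necessary. Even at $C=1$, a constant negative mass makes planning harder by a factor $\tilde\Theta(H)$.

The next result shows that the approximation term in (6) is optimal up to a factor $100C$, unless the number of queries is exponential in $K/(C\Lambda)^2$.

**Theorem 3.** *Let $K\ge cC^2\Lambda^2$ and $0<\eta\le1/(272C\Lambda G)$. For every algorithm that makes at most $\exp(c'K/(C\Lambda)^2)$ queries, there is an instance of $\mathfrak M(H,K,C,\nu,\eta)$ on which its loss is at least $G\eta/20$ with probability at least $1/2$.*

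Taking $C$ close to $\sqrt d$ in Thm. 2 gives a statement that does not mention anchors.

**Corollary 1.** *Let $d\ge3$ satisfy $d\ge8c(H\ln d)^3$, and let $0<\epsilon\le1/(5000\sqrt d)$. When $Q^\star$ is exactly linear in $d$ features, achieving loss at most $\epsilon$ with probability $2/3$ requires, in the worst case, at least*

$$\frac{c'}{\epsilon^2}\Big(\frac{d}{8c(H\ln d)^3}\Big)^{H-1}$$

*queries.*

For comparison, Weisz et al. [WAS21] prove an upper bound of $\tilde O(H^5d^{H+1}/\epsilon^2)$ and, at constant accuracy, a lower bound whose exponent of $d$ is below $H/2$. For fixed $H$ and small $\epsilon$, Cor. 1 shows that the exponent lies between $H-1$ and $H+1$.

## 5 Hard Instances

The instances $M_u$ are indexed by a hidden codeword $u$. At each step the agent names a codeword, and it loses value whenever it does not name $u$. The anchors carry a faint signal about $u$, which is amplified over time along auxiliary *tracks*.

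The difficulty is that rewards along an actual trajectory have small means, and hence small variances. If those rewards carried the signal, the learner could read it there cheaply. We therefore arrange that, before the last step, a reward on a track depends on $u$ only through whether the action names $u$.

**Parameters.** Fix $\mu>0$ with

$$\mu G\le\frac1{544\,C\Lambda}, \tag{7}$$

and set

$$\ell=\lceil16C\Lambda\rceil,\qquad\gamma=\frac1\ell,\qquad\kappa=C\gamma,\qquad\rho=\frac1{16CS},\qquad z=\frac{\nu}{16C}.$$

Define baselines $B_t=z+C\rho S_m$ for $1\le t\le H$, and $B_{H+1}=0$. Define $h_t$ and $E_t$ for $0\le t\le H$ by

$$h_H=\mu,\qquad E_t=(C-1)h_t+\mu,\qquad h_{t-1}=h_t+(1-3\kappa)E_t.$$

**Codewords.** Take integers $j\ge1$ and $q\ge8\ell$ with $4\ell jq+2\le K$, and let $k=\ell j$. For $b,u\in\mathbb Z_q^k$, let $g(b,u)$ be the fraction of coordinates where they agree. Lem. 5 gives a set $U\subseteq\mathbb Z_q^k$ with $|U|\ge(q/(e\ell))^j$. Distinct words of $U$ have $g\le\gamma$, and each coordinate of a uniformly random word of $U$ is uniform.

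For $b,u\in U$, put $\bar g(b,u)=g(b,u)-\mathbf 1\{b=u\}\in[0,\gamma]$, and put $\bar g(\varnothing,u)=0$. Let $\chi_{i,y}(u)=\mathbf 1\{u_i=y\}$, and let $\mathcal F$ be the family of the $2kq$ *signals* $\pm\chi_{i,y}$.

**Tracks.** For each $f\in\mathcal F\cup\{0\}$ there are states $(f,b)$ with $b\in U\cup\{\varnothing\}$. The initial state is $s_0=(0,\varnothing)$. At timestep $t$ the admissible actions are the pairs $(t,b')$ with $b'\in U$, and such an action leads to $(f,b')$. Each track has coefficients

$$a_t=h_{t-1}-\mu,\quad\beta_t=(1-\kappa)E_t\quad\text{if }f\in\mathcal F;\qquad\qquad a_t=0,\quad\beta_t=h_t/2\quad\text{if }f=0.$$

In both cases $a_{H+1}=0$. Define the offset

$$o_t(f,b,b')=-\beta_t+(a_t-a_{t+1})f(b')+\beta_{t-1}\bar g(b,b'),$$

which does not depend on $u$. The reward of action $(t,b')$ at $(f,b)$ is Bernoulli with mean

$$B_t-B_{t+1}+o_t(f,b,b')+\begin{cases}\beta_t\mathbf 1\{b'=u\}&t<H,\\ \beta_H\,g(b',u)&t=H.\end{cases} \tag{8}$$

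**Anchors.** The anchors are further states, each with a single action that is admissible at all times.

- For $f\in\mathcal F$, the anchors $\mathsf{lo}_f$ and $\mathsf{hi}_f$ both lead to $(f,\varnothing)$. Their rewards are Bernoulli with means $z+\rho+\mu f(u)$ and $\frac12+z+\rho+\mu f(u)$, respectively.
- The anchor $\mathsf{zero}$ is absorbing with reward $0$. The anchor $\mathsf{one}$ gives reward $1$ and leads to $\mathsf{zero}$.
- Copies of $\mathsf{zero}$ bring the number of anchors to $K$.

**Proposition 1.** *There are features and weights, independent of $u$, with which every $M_u$ belongs to $\mathfrak M(H,K,C,\nu,0)$. Moreover, each policy has loss below $\mu G/8$ in at most one of the $M_u$.*

## 6 Conclusion

**Related work.** The closest work is [Zan+19], from which we take the model, the algorithm and inequality (3). Interpolation with convex weights goes back to averagers [Gor95].

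With linear transitions and convex anchors, the minimax rate is $\tilde\Theta(KH^3/\epsilon^2)$ for effective horizon $H$ and values in $[0,H]$ [YW19; CY20; WYF21]. After rescaling values to $[0,1]$, this reads $\tilde\Theta(KH/\epsilon^2)$. Zanette et al. asked whether their bound could be improved to match it. Thm. 2 shows that under their assumptions it cannot.

Shariff and Szepesvári [SS20] give a polynomial-time planner for convex core states when only $V^\star$ is nearly linear, with an approximation term quadratic in the horizon. Neu and Okolo [NO23] use convex core pairs together with approximate Bellman closedness. These two works do not treat signed weights.

Our use of variances descends from the total variance argument of Azar et al. [AMK13]. The potential $\psi_t$ adapts it to weights that do not form a probability distribution.

Hiding a special action among nearly orthogonal ones is due to Du et al. [Du+20] in the misspecified case (see also [LSW20]) and to Weisz et al. [WAS21] in the realizable case. The latter also shrink the signal geometrically towards the last step. States that record the previous action appear in [WWK21]. Our construction adds tracks that hide the signal while losing only a constant factor of the total amplification, and anchors that convert negative mass into reward variance.

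**Future work.** Our bounds are tight in the number $N$ of distinct anchors. If one counts only the $K$ anchors per timestep and all $KH$ of them differ, a factor $H$ remains between the upper and lower bounds. This factor is logarithmic for fixed $C>1$, but not for $C$ near $1$. In particular, when $N=KH$, $C\le1+1/H$ and $\nu$ is constant, Thm. 1 has the same order as the bound of [Zan+19]. The hard instances also use many actions, and we do not determine the rates for a bounded number of actions.

## A Technical Tools

**Proposition 2** (Performance difference [KL02]). *The loss of a policy $\pi$ equals $\mathbb E_\pi\sum_{t=1}^H\big(V_t^\star(s_t)-Q_t^\star(x_t)\big)$, where $s_t$ and $x_t$ are the state and the state-action pair visited at timestep $t$.*

**Proposition 3** (Divergence decomposition [LS20, Lem. 15.1]). *Let $\mathbb P$ and $\mathbb P'$ be the laws of a run of an algorithm with a bounded number of queries under two simulators. Then $\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_x\mathbb E[N_x]\,\mathrm{KL}_x$, where $N_x$ counts the queries at $x$ and $\mathrm{KL}_x$ is the divergence between the two response distributions at $x$.*

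**Lemma 3.** *$S\le G$ and $HS\le\Lambda G$.*

*Proof.* The first claim is immediate from (1). Since $G=\sum_{j<H}(H-j)C^j$, we have $G/S=\mathbb EJ$, where $\mathbb P(J=l)\propto C^{-l}$ on $\{1,\dots,H\}$.

Put $x=H\ln C$, and let $X$ have density proportional to $y\mapsto e^{-xy}$ on $[0,1]$. Then $J$ has the law of $\lceil HX\rceil$. If $x=0$, then $\mathbb EX=1/2$. Otherwise, $e^x-1\ge x+x^2/2$ gives

$$\mathbb EX=\frac1x-\frac1{e^x-1}\ge\frac1{2+x}.$$

In both cases $G/S\ge H/\Lambda$. □

**Lemma 4** (Bernstein's inequality with a potential). *Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,2]$ with mean $w$ and average $\bar Y$. Let $\psi(y)=4y-\xi y^2$ with $0<\xi\le1$, and let $0<\alpha\le1/4$. With probability at least $1-2e^{-\iota}$,*

$$|\bar Y-w|+\frac\alpha n\sum_{j=1}^n\psi(Y_j)\le\alpha\psi(w)+\frac{4\iota}{\alpha\xi n}.$$

*Proof.* Let $v=\mathrm{Var}(Y_1)$. Fix a sign and let $F(y)=\pm y+\alpha\psi(y)$, so that

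$$\mathbb EF(Y_1)=\pm w+\alpha\psi(w)-\alpha\xi v.$$

The function $F$ is $2$-Lipschitz on $[0,2]$. Hence $Z_j=F(Y_j)-\mathbb EF(Y_1)$ satisfies $|Z_j|\le4$ and $\mathbb EZ_j^2\le4v$.

Take $\lambda=\alpha\xi/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\lambda Z_j}\le e^{4\lambda^2v}$. By Markov's inequality, with probability at least $1-e^{-\iota}$,

$$\frac1n\sum_jZ_j\le4\lambda v+\frac\iota{\lambda n}=\alpha\xi v+\frac{4\iota}{\alpha\xi n}.$$

Adding $\mathbb EF(Y_1)$ cancels the variance term. A union bound over the two signs finishes the proof. □

**Lemma 5** (A Gilbert–Varshamov code). *Let $k=\ell j$. There is $U\subseteq\mathbb Z_q^k$ with $|U|\ge(q/(e\ell))^j$ in which distinct words agree in at most $j$ coordinates, and each coordinate of a uniformly random word is uniform.*

*Proof.* Take $U$ maximal among the sets that satisfy the agreement condition and are closed under adding $(1,\dots,1)$. Closure makes the coordinates uniform.

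Distinct shifts of a word agree nowhere. So every word of $\mathbb Z_q^k$ agrees with some word of $U$ in at least $j$ coordinates, since otherwise all its shifts could be added to $U$. A uniform word agrees with a given word in at least $j$ coordinates with probability at most $\binom kjq^{-j}\le(e\ell/q)^j$. A union bound gives $|U|(e\ell/q)^j\ge1$. □

## B Proof of Lemma 1

Write $\theta_i=\theta_{t,i}(x)$, $w_i=Q_t^\star(i)$, $Q=Q_t^\star(x)$ and $y=\sum_i|\theta_i|w_i$. Since $w_i\in[0,1]$, (2) and (3) give

$$y=\sum_i\theta_iw_i+2\sum_i\max\{-\theta_i,0\}w_i\le Q+\zeta+2\nu.$$

By Cauchy–Schwarz, $y^2\le C\sum_i|\theta_i|w_i^2$. Therefore

$$\sum_i|\theta_i|\psi_t(w_i)\le4y-C^{t-1-H}y^2=\psi_{t-1}(y)\le\psi_{t-1}(Q)+\psi_{t-1}'(Q)(y-Q),$$

where the last step uses concavity on $\mathbb R$. As $\psi'_{t-1}(Q)\in[0,4]$, the last term is at most $4\zeta+8\nu$. □

## C Proof of Lemma 2

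For each $t$ and $i\in\mathcal K_t$, the variables $Y_{t,i}^j=R_i^j+V_{t+1}^\star(s_i^j)$ are i.i.d. over $j$, lie in $[0,2]$, and have mean $Q_t^\star(i)$. Apply Lem. 4 to them with $\psi=\psi_t$. There are at most $KH$ pairs $(t,i)$, so all the resulting inequalities hold together with probability at least $1-\delta$. We work on this event. It involves only the fixed functions $V_t^\star$, so no independence across timesteps is needed.

We prove (4) by backward induction, together with

$$|\widehat V_t(s)-V_t^\star(s)|\le\alpha\psi_{t-1}(V_t^\star(s))+D_t\quad\text{for all }s. \tag{9}$$

At $t=H+1$, (9) holds with $D_{H+1}=0$. Assume it holds at $t+1$. Rewards are nonnegative and $\psi_t$ is nondecreasing on $[0,2]$, so $\psi_t(V^\star_{t+1}(s_i^j))\le\psi_t(Y_{t,i}^j)$. Hence

$$\begin{aligned}|\widehat w_{t,i}-Q_t^\star(i)|&\le|\bar Y_{t,i}-Q_t^\star(i)|+\frac\alpha n\sum_j\psi_t(Y_{t,i}^j)+D_{t+1}\\&\le\alpha\psi_t(Q_t^\star(i))+\frac{4C^{m-1}\iota}{\alpha n}+D_{t+1}.\end{aligned}$$

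Multiply by $|\theta_{t,i}(x)|$, sum over $i$, and use (3) and Lem. 1. This gives

$$|\widehat Q_t(x)-Q_t^\star(x)|\le\alpha\psi_{t-1}(Q_t^\star(x))+(1+4\alpha)\zeta+8\alpha\nu+\frac{4C^m\iota}{\alpha n}+CD_{t+1}.$$

Since $S_m=1+CS_{m-1}$, the terms after the first sum to $D_t$, which proves (4). Taking the maximum over actions and using the monotonicity of $\psi_{t-1}$ gives (9). □

## D Proof of Theorem 1

Apply Lem. 2 with $\alpha=\epsilon/(16(H+2\nu G))\le1/16$. Since $\psi_{t-1}\le4$ on $[0,1]$, we have $\|\widehat Q_t-Q_t^\star\|_\infty\le4\alpha+D_t$. A greedy action is suboptimal by at most twice this amount. Prop. 2 and $\sum_{m=1}^HmC^m\le CHS$ bound the loss by

$$2\sum_{t=1}^H(4\alpha+D_t)\le8\alpha(H+2\nu G)+\frac{8CHS\iota}{\alpha n}+2(1+4\alpha)\zeta G.$$

The first term equals $\epsilon/2$. The second is at most $\epsilon/2$ by (5). The third is at most $\frac52(1+C)G\epsilon^{app}$.

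Finally, Lem. 3 and $\Lambda\ge2$ give

$$HS(H+2\nu G)\le\Lambda^2G^2/S+2\Lambda\nu G^2\le\Lambda^2G^2(\nu+1/S).\qquad\square$$

## E Proof of Proposition 1

**Step 1: sizes of the coefficients.** We have $1/(17\Lambda)\le\kappa\le1/(16\Lambda)\le1/32$. By (7) and Lem. 3,

$$\mu\le\frac\rho{34\Lambda}\le\frac{\kappa\rho}2,\qquad\mu\le\frac\rho{34H}. \tag{10}$$

Let $\lambda=1+(1-3\kappa)(C-1)$. By Bernoulli's inequality, $C^{1-3\kappa}\le\lambda\le C$. The recursion gives $E_{t-1}=\lambda E_t$ and $E_H=C\mu$. So for $1\le t\le H$,

$$E_t\le\mu C^m,\qquad h_t=\mu\Big(1+(1-3\kappa)C\sum_{l=0}^{m-2}\lambda^l\Big).$$

For $l\le H$,

$$(1-3\kappa)\lambda^l\ge(1-3\kappa)(1-3\kappa H\ln C)\,C^l\ge(1-3\kappa\Lambda)\,C^l\ge\tfrac34C^l.$$

Consequently, on every track,

$$\tfrac34\mu S_m\le h_t\le\mu S_m,\qquad\beta_t\le\mu HC^m\le\rho C^m/34. \tag{11}$$

Define

$$\Gamma_t=(1-\gamma)\beta_t-(a_t-a_{t+1})-\gamma\beta_{t-1}.$$

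On a track $f\in\mathcal F$, we have $\beta_{t-1}\le C\beta_t$ and $a_t-a_{t+1}=(1-3\kappa)E_t$. Hence

$$\Gamma_t\ge\big((1-2\kappa)(1-\kappa)-(1-3\kappa)\big)E_t\ge0.$$

On the track $f=0$, the bound $E_t\le Ch_t$ gives $\beta_{t-1}\le(1+C)\beta_t$. Hence

$$\Gamma_t\ge(1-3\kappa)h_t/2\ge\mu S_m/4. \tag{12}$$

On every track $\Gamma_t\ge0$, which implies $-2\beta_t\le o_t\le0$.

We have $B_t-B_{t+1}=\rho C^m$ for $t<H$ and $B_H=z+\rho C$. Also $z\le1/16$ and $\rho C^m\le1/16$. By (10) and (11), the mean rewards therefore lie in

$$\begin{cases}[\rho C^m/2,\ 3/4]&\text{on tracks with }t<H,\\ [(z+\rho)/2,\ 3/4]&\text{on tracks with }t=H,\text{ and at }\mathsf{lo}_f,\mathsf{hi}_f.\end{cases} \tag{13}$$

These bounds remain valid if the terms depending on $u$ are reduced in magnitude or deleted.

**Step 2: optimal values.** We claim that for $1\le t\le H$,

$$Q_t^\star\big((f,b),(t,b')\big)=B_t+o_t(f,b,b')+a_{t+1}f(u)+\beta_tg(b',u), \tag{14}$$

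$$V_t^\star(f,b)=B_t+a_tf(u)+\beta_{t-1}\bar g(b,u). \tag{15}$$

At $t=H$, (14) is (8). For $t<H$, it follows by adding (8) to (15) at timestep $t+1$. It remains to derive (15) from (14).

At $b'=u$, the right sides of (14) and (15) are equal. For $b'\ne u$, the right side of (15) exceeds that of (14) by

$$\beta_t\big(1-g(b',u)\big)+(a_t-a_{t+1})\big(f(u)-f(b')\big)+\beta_{t-1}\big(\bar g(b,u)-\bar g(b,b')\big)\ge\Gamma_t\ge0. \tag{16}$$

Here we used $g(b',u)\le\gamma$, $|f(u)-f(b')|\le1$ and $\bar g\in[0,\gamma]$. This proves the claim.

Let $z_t=2z$ for $t<H$, and $z_H=z$. By (15) and $\mu+a_{t+1}=h_t$,

$$Q_t^\star(\mathsf{lo}_f)=z_t+\rho S_m+h_tf(u),\qquad Q_t^\star(\mathsf{hi}_f)=\tfrac12+Q_t^\star(\mathsf{lo}_f).$$

Also $Q_t^\star(\mathsf{one})=1$ and $Q_t^\star(\mathsf{zero})=0$.

Define the slack $\sigma_t=C-(a_{t+1}+\beta_t)/h_t$. It equals $\kappa E_t/h_t$ if $f\in\mathcal F$, and $C-\frac12$ if $f=0$. In both cases

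$$\sigma_t\ge\kappa\beta_t/h_t>0. \tag{17}$$

Values on tracks are thus at most $B_t+Ch_t\le\frac18+C\mu S\le1$. Values at $\mathsf{lo}_f$ and $\mathsf{hi}_f$ are at most $\frac12+\frac18+\frac1{16}+\mu S\le1$. All values are nonnegative because rewards are.

**Step 3: features.** Take $d=K$ and give each anchor $i$ the unit feature vector $e_i$. The weights in (2) are then the coordinates of the feature vector. Let $w_t\in\mathbb R^K$ be the vector of optimal values at the anchors. For $f\in\mathcal F$, put

$$\tau_t=\frac{z_t-z/C}{\frac12+2z_t+2\rho S_m}\in[0,4z],\qquad v_{t,f}=(1-\tau_t)\,e_{\mathsf{lo}_f}-\tau_t\,e_{\mathsf{hi}_{-f}}.$$

Then $\|v_{t,f}\|_1=1$, and

$$w_t^\top v_{t,f}=z_t+\rho S_m-\tau_t\big(\tfrac12+2z_t+2\rho S_m\big)+h_tf(u)=\frac{B_t}C+h_tf(u).$$

For the pair $x=((f,b),(t,b'))$, let $\omega=\sigma_tB_t/C+o_t(f,b,b')$ and

$$\phi_t(x)=\frac{a_{t+1}}{h_t}\,v_{t,f}+\frac{\beta_t}{kh_t}\sum_{i=1}^kv_{t,\chi_{i,b'_i}}+\omega\,e_{\mathsf{one}}+(\sigma_t-\omega)\,e_{\mathsf{zero}},$$

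where the first term is omitted if $f=0$. This vector does not depend on $u$. Since $g(b',u)=\frac1k\sum_i\chi_{i,b_i'}(u)$, (14) gives

$$w_t^\top\phi_t(x)=(C-\sigma_t)\frac{B_t}C+a_{t+1}f(u)+\beta_tg(b',u)+\omega=Q_t^\star(x).$$

So $\epsilon^{app}=0$.

We have $\omega\le\sigma_t$, because $o_t\le0$ and $B_t\le C$. By (17), (11) and (10),

$$\omega\ge\frac{\kappa\beta_t}{h_t}\,\rho S_m-2\beta_t\ge\beta_t\Big(\frac{\kappa\rho}\mu-2\Big)\ge0.$$

It follows that $\|\phi_t(x)\|_1\le(C-\sigma_t)+\sigma_t=C$. The negative mass is at most $C\tau_t\le4Cz\le\nu$. Hence $M_u\in\mathfrak M(H,K,C,\nu,0)$.

**Step 4: losses.** Fix a policy $\pi$, and let $b_t$ be the codeword it names at timestep $t$ when started from $s_0$. Transitions do not depend on $u$, so neither does the law of $b_t$. Define

$$W(u)=\frac1G\sum_{t=1}^HS_m\,\mathbb P_\pi(b_t=u).$$

Then $\sum_uW(u)=1$. By Prop. 2, (16) and (12), the loss of $\pi$ in $M_u$ is at least $\frac{\mu G}4(1-W(u))$. A loss below $\mu G/8$ requires $W(u)>1/2$, which holds for at most one $u$. □

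## F Proofs of Theorems 2 and 3 and Corollary 1

Let $M_0$ be obtained from $M_u$ by deleting $\mu f(u)$ from the anchor rewards and deleting the last term of (8). It does not depend on $u$. We use it only as a reference simulator, so it need not be realizable.

Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the algorithm's run on $M_0$ and $M_u$, with the same features as input. Let $\mathcal E_u$ be the event that the returned policy has loss below $\mu G/8$ in $M_u$. By Prop. 1, these events are disjoint.

**Proof of Theorem 2.** Take $\mu=9\epsilon/G$, which satisfies (7). Set

$$j=\big\lceil2+\ln(2\ell H^3C^{2H})\big\rceil,\qquad q=\Big\lfloor\frac{K-2}{4\ell j}\Big\rfloor.$$

We have $\ell\le17C\Lambda$ and $j=O(L)$. For $c$ large enough, $K\ge cC^2L^3$ therefore gives $q\ge8\ell$ and $q\ge K/(8\ell j)$. Since $q/(e\ell)\ge e$,

$$|U|\ge\frac q{e\ell}\,e^{j-1}\ge2qH^3C^{2H}.$$

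We now bound the divergence between $M_0$ and $M_u$ at a fixed query, averaged over $u\in U$. Transitions are deterministic and identical, so only rewards contribute. For Bernoulli means $r$ and $r'$ with $0<r'\le3/4$, the $\chi^2$ bound gives $\mathrm{KL}(r\|r')\le4(r-r')^2/r'$. We combine it with (13).

- *At $\mathsf{lo}_f$ or $\mathsf{hi}_f$.* The average of $f(u)^2$ is $1/q$. The average divergence is at most $8\mu^2/(q(z+\rho))$.
- *On a track at $t=H$.* We have $\beta_H\le C\mu$ and $g(b',u)^2\le\gamma g(b',u)+\mathbf 1\{b'=u\}$. The average of $g(b',u)^2$ is thus at most $\gamma/q+1/|U|\le1/(Cq)$. The average divergence is at most $8C\mu^2/(q(z+\rho))$.
- *On a track at $t<H$.* Only $u=b'$ contributes. By (11), $S\le HC^H$ and $z+\rho\le1/8$, the average divergence is at most
$$\frac{8\mu^2H^2C^H}{\rho|U|}=\frac{128\mu^2H^2C^{H+1}S}{|U|}\le\frac{64C\mu^2}q\le\frac{8C\mu^2}{q(z+\rho)}.$$

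All other queries contribute zero. Since $z+\rho=(\nu+1/S)/(16C)$, Prop. 3 gives

$$\overline{\mathrm{KL}}:=\frac1{|U|}\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{128\,C^2\mu^2\,n_{tot}}{q(\nu+1/S)}.$$

As $\epsilon<\mu G/8$, the hypothesis implies $\mathbb P_u(\mathcal E_u)\ge2/3$ for every $u$. Disjointness, Pinsker's inequality and Jensen's inequality yield

$$\frac23\le\frac1{|U|}\sum_u\mathbb P_u(\mathcal E_u)\le\frac1{|U|}+\sqrt{\overline{\mathrm{KL}}/2}.$$

Since $|U|\ge6$, we get $\overline{\mathrm{KL}}\ge1/2$, and so

$$n_{tot}\ge\frac{q(\nu+1/S)}{256\,C^2\mu^2}.$$

Substituting $\mu=9\epsilon/G$ and $q\ge K/(8\ell j)=\Omega(K/(CL^2))$ finishes the proof. □

**Proof of Theorem 3.** Take $\mu=\eta/2$, which satisfies (7). Set $q=8\ell$ and $j=\lfloor(K-2)/(32\ell^2)\rfloor$, so that $|U|\ge e^j$. For $c$ large enough and $c'$ small enough, $j\ge4$ and the number of queries satisfies $n_{tot}\le e^{j/2}$. Hence $1+n_{tot}\le|U|/2$.

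Let $M_u'$ be obtained from $M_u$ by deleting $\mu f(u)$ from the anchor rewards, and by replacing $g(b',u)$ with $\mathbf 1\{b'=u\}$ in (8) at $t=H$. A trajectory visits at most one of the anchors $\mathsf{lo}_f,\mathsf{hi}_f$. So every $Q^\star$-value changes by at most $\mu+\gamma C\mu\le\eta$. The upper bounds on values in Step 2 of App. E leave room for this change. Thus $M_u'\in\mathfrak M(H,K,C,\nu,\eta)$, with the same features.

From $s_0$, the value of each policy decreases by an amount between $0$ and $\gamma\mu/2\le\mu/64$. A policy with loss below $\mu G/10$ in $M_u'$ therefore has loss below $\mu G/8$ in $M_u$.

The simulators of $M_u'$ and $M_0$ differ only at actions that name $u$. Couple the two runs until such an action is first queried. Writing $\mathbb P_u'$ for the law of the run on $M_u'$, we obtain

$$\sum_u\mathbb P_u'(\mathcal E_u)\le\sum_u\mathbb P_0(\mathcal E_u)+\sum_u\mathbb P_0(\text{some query names }u)\le1+n_{tot}\le\frac{|U|}2.$$

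So $\mathbb P'_u(\mathcal E_u)\le1/2$ for some $u$. On this $M_u'$, the loss is at least $\mu G/10=G\eta/20$ with probability at least $1/2$. □

**Proof of Corollary 1.** Take $K=d$, $C^2=d/(8c(H\ln d)^3)$ and $\nu=C$. Then $1\le C\le\sqrt d$, so $L\le2H\ln d$. It follows that $K\ge cC^2L^3$ and $C\Lambda\le\sqrt d$, and Thm. 2 applies. Since $G\ge C^{H-1}$,

$$n_{tot}\ge\frac{c'KG^2}{C^2L^2\epsilon^2}\ge\frac{c'\,C^{2H-2}}{\epsilon^2}.$$

In these instances each $Q_t^\star(x)$ is a known affine function of the $kq<d$ numbers $\chi_{i,y}(u)$. The bound therefore also holds when one parameter vector must serve all timesteps, as in [WAS21]. □
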